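# Structure Identification of NDS with Descriptor Subsystems under a Rank-Sum Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Zhou gave a two-stage estimator, free of initial guesses, for the interconnection of a networked dynamic system (NDS) observed through irregular samples. We show that the hypothesis of their consistency theorem forces the sensors alone to resolve every unknown coupling channel. We replace it by a strictly weaker rank-sum condition, under which actuators compensate for missing sensors. Given weights for which the condition holds, a semidefinite program followed by least squares is mean-square consistent under persistent excitation, bounded noise covariance and bounded transient energy. No inverse-moment hypothesis is needed.

Consider an unknown $a\times b$ block in a generic system of sufficiently high order, with $m_u$ inputs and $m_y$ outputs. With sufficiently rich inputs, the earlier requirement "$m_y\ge a$ or $m_u\ge b$" becomes $m_y/a+m_u/b>1$. For scalar links, the condition says that the actuation and sensing ranks of each nonempty set of links add up to more than its size. This is sharp in two senses. For independent link gains, it is the weakest condition on the two closed-loop port transfer matrices that guarantees identifiability. For shared gains, allowing equality rules out polynomial-time recovery unless NP = RP.

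**Index Terms:** Structure identification, networked dynamic system, irregular sampling, semidefinite programming.

## I. Introduction

### A. Motivation and Practical Significance

In a power grid or a mechanical assembly, the components are often well modeled while the couplings between them are uncertain. These couplings must be inferred from external measurements, and three difficulties tend to occur together.

- **Irregular sampling:** Sensors follow separate clocks and may report rarely.
- **Limited instrumentation:** There may be fewer sensors, and also fewer actuators, than uncertain couplings.
- **Nonconvexity:** The output is rational in the couplings, so direct fitting may stop at a local minimum.

This paper seeks an estimator that handles all three and has a provable guarantee.

### B. Literature Review and Existing Gaps

Zhou [2] estimated tangential interpolations from slow, non-uniform samples and recovered the parameters from them without initialization. That method needs full column rank from the internal inputs to the outputs, or full row rank from the inputs to the internal outputs. The identifiability test of [3] also uses a full-rank assumption.

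The closest work is that of Ma and Zhou [1], who allow asynchronous sampling and eliminate the parameters by a null-space projection. Their Theorem 3 gives consistency when two matrices have full column rank. Their Theorem 4 gives mean-square consistency if an inverse fourth moment of a random singular value is also bounded. Corollary 1 below shows that their first rank hypothesis still requires as many outputs as there are effective unknown channels, however many frequencies or actuators are used.

González et al. [4] analyze maximum likelihood under multisine excitation, with closed forms for particular parameterizations. General structured models lead to nonconvex problems [5]. Graph conditions for identifiability are known under full excitation [6] and, in several forms, under partial excitation and measurement [7]–[9]. Hansson [10] recently showed that generic local identifiability need not imply generic global identifiability. These works do not supply a convex estimator for the regime treated here.

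Our tools have the following sources.

- Hardt and Moitra [11] recover a subspace that contains more than its proportional share of the data. Block and operator-scaling versions appear in [12], [13], and a related rank count goes back to Anderson and Rubin [14]. We apply this principle to the graph of the unknown interconnection.
- Lemma 3 is a variant of the scaling arguments in [15], [16].
- Our matrix inequalities are suggested by the shorted operator [17].
- The single-run construction is a form of the frequency-domain fundamental lemma [18].

### C. Main Contributions

- **A weaker hypothesis.** The rank-sum condition follows from the hypotheses of [1]. It also covers networks in which both port transfer matrices are rank deficient (Corollaries 1–3).
- **A stronger conclusion.** Given admissible weights, a convex estimator obeys a nonasymptotic error bound. It is mean-square consistent without an inverse-moment assumption. Under Gaussian noise and a regular sampling design, one further step attains the Cramér–Rao bound asymptotically (Theorems 1 and 2).
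- **Sharpness for scalar links.** Theorems 3 and 4 give matching limits on identifiability and on computation.

The full gain needs several input directions at one frequency, or one run with enough sinusoids per input. The weights are design parameters, and each corollary specifies them.

### D. Paper Organization

Section II states the problem, Section III gives the algorithm, and Section IV analyzes it. Section V treats a mechanical chain, and Section VI concludes. Proofs of the general results are in the Appendix.

The superscripts $*$ and $\dagger$ denote conjugate transpose and pseudoinverse. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Normal rank is written $\operatorname{nrank}$. We put $\langle f_k\rangle=K^{-1}\sum_{k=1}^Kf_k$ and $\log^+x=\max\{\log x,0\}$.

## II. Problem Formulation and Preliminaries

### A. Model of the NDS

Stacking the descriptor subsystems of [1] gives

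$$
\begin{bmatrix}E\dot x\\ z\\ y\end{bmatrix}=
\begin{bmatrix}A_{xx}&B_{xv}&B_{xu}\\ C_{zx}&D_{zv}&D_{zu}\\ C_{yx}&D_{yv}&D_{yu}\end{bmatrix}
\begin{bmatrix}x\\ v\\ u\end{bmatrix}+\begin{bmatrix}0\\0\\ n\end{bmatrix},
\qquad v=\Phi(\theta)z, \tag{1}
$$

where $\Phi(\theta)=\Phi_0+\sum_{i=1}^{m_\theta}\theta_i\Phi_i$. All coefficient matrices are real and known. The dimensions of $x,u,y$ are $m_x,m_u,m_y$. We write $\theta$ for the true parameter and $\vartheta$ for a candidate.

Let $H(s,\vartheta)$ be the transfer matrix from $u$ to $y$, and let $d(s,\vartheta)$ be the determinant of the pencil of (1) in the variables $(x,z)$. Both $d$ and $dH$ are polynomial in $s$, of degree at most $m_x$.

**Assumption 1.** The true NDS is regular, well-posed and stable, and $\theta$ lies in a known box $\Theta$.

Any compact prior set can be enlarged to a box.

The signal $v$ acts only through $B_v=\operatorname{col}\{B_{xv},D_{zv},D_{yv}\}$. Fix real matrices $F,J,\Delta_i$ such that

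$$
B_v\Phi(\vartheta)=B_v\big(\Phi_0+F\Delta(\vartheta)J\big),\qquad
\Delta(\vartheta)=\sum_i\vartheta_i\Delta_i=\operatorname{diag}\{\Delta^{[l]}(\vartheta)|_{l=1}^r\}. \tag{2}
$$

Block $l$ has size $a_l\times b_l$, and we set $a=\sum a_l$ and $b=\sum b_l$. A factorization with one block always exists. When all blocks are $1\times1$, we call them *scalar links*.

The *port signals* are $\zeta=Jz$ and $w$, with $v=\Phi_0z+Fw$. Let $G_{yu},G_{yw},G_{\zeta u},G_{\zeta w}$ be the known transfer matrices from $(u,w)$ to $(y,\zeta)$. Closing the loop with $\Delta=\Delta(\theta)$ gives

$$
\mathcal B=(I-G_{\zeta w}\Delta)^{-1}G_{\zeta u},\qquad
\mathcal C=G_{yw}(I-\Delta G_{\zeta w})^{-1},\qquad
H=G_{yu}+G_{yw}\Delta\mathcal B. \tag{3}
$$

Thus $\mathcal B$ maps the input to $\zeta$. If a disturbance $e$ enters through $w=\Delta\zeta+e$, the output is $Hu+\mathcal Ce$.

### B. Model of the Input-Generation System

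The experiment has a fixed finite number of runs, and [1] is the case of one run. In each run, $\dot\xi=\Xi\xi$ and $u=\Pi\xi$, with known real $\Xi$, $\Pi$ and $\xi(0)$.

**Assumption 2.** In each run the eigenvalues $\lambda_i$ of $\Xi$ are distinct, and $d(\lambda_i,\theta)\ne0$.

The input is then $u(t)=\sum_ih_ie^{\lambda_it}\pi_i$, with known amplitudes $h_i$ and directions $\pi_i$.

### C. Problem Formulation and Preliminaries

**Identification Problem:** Estimate $\theta$ when each subsystem's output is measured at its own deterministic instants. These need not be uniform, synchronized or fast.

**Lemma 1** ([2, Lemma 3 and Theorem 1]). Under Assumptions 1 and 2, each run satisfies

$$
y(t)=\sum_ih_ie^{\lambda_it}\eta_i+y_t(t)+n(t),\qquad \eta_i=H(\lambda_i,\theta)\pi_i,
$$

where the transient $y_t$ decays exponentially.

The algorithm works at distinct evaluation points $s_1,\dots,s_K$ with $d(s_k,\theta)\ne0$. We place the origin of the parameter space so that $d(s_k,0)\ne0$ as well. Almost every origin qualifies, because $d(s_k,\cdot)$ is a nonzero polynomial. All matrices in (3) are then defined at each $s_k$.

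## III. Two-Stage Structure Identification Algorithm

### Stage 1: Estimation of the Interpolations

This stage is that of [1]. Let $\bar\eta\in\mathbb R^{m_\eta}$ list the real and imaginary parts of the $\eta_i$ of all runs, with conjugate pairs counted once and only real parts for real eigenvalues. By Lemma 1, the stacked samples satisfy $y_m=\Gamma\bar\eta+y_t+n$ for a known matrix $\Gamma$. Put

$$
\hat{\bar\eta}=\Gamma^\dagger y_m,\qquad \mu=\lambda_{\min}(\Gamma^T\Gamma). \tag{4}
$$

### Stage 2: Parameter Reconstruction by Semidefinite Programming

At each $s_k$ we use a direction matrix $\Pi_k$ and matrices $U_k,Y_k,Q_k$, affine in $\bar\eta$, such that

$$
\{(U_kc,Y_kc):Q_kc=0\}=\{(u,H(s_k,\theta)u):u\in\operatorname{im}\Pi_k\}. \tag{5}
$$

They come from either of two constructions.

- **Direct construction.** The point $s_k$ is a generator eigenvalue in one or more runs. The columns of $U_k=\Pi_k$ are the directions applied there, those of $Y_k$ are the corresponding interpolations, and $Q_k$ is empty.
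- **Single-run construction.** There is one run, in which every coordinate vector of $\mathbb R^{m_u}$ is the direction of at least $2m_x+1$ eigenvalues. The point $s_k$ need not be an eigenvalue. Set $\Pi_k=I$ and

$$
U_kc=\sum_ic_i\pi_i,\quad Y_kc=\sum_ic_i\eta_i,\quad
Q_kc=\operatorname{col}\Big\{\sum_ic_i(\lambda_i-s_k)^j\begin{bmatrix}\pi_i\\ \eta_i\end{bmatrix}\Big|_{j=1}^{m_x}\Big\}.
$$

With the transfer matrices evaluated at $s_k$, define

$$
N_k=\begin{bmatrix}I&-G_{\zeta w}&-G_{\zeta u}U_k\\ 0&G_{yw}&G_{yu}U_k-Y_k\\ 0&0&Q_k\end{bmatrix}. \tag{6}
$$

This matrix acts on $\operatorname{col}\{\zeta,w,c\}$. Substituting $\hat{\bar\eta}$ gives its estimate $\hat N_k$. Write

$$
\mathcal B_k=\mathcal B(s_k)\Pi_k,\qquad \mathcal C_k=\mathcal C(s_k),\qquad \mathcal E(\vartheta)=[-\Delta(\vartheta)\ \ I].
$$

**Lemma 2.** Both constructions satisfy (5). There are matrices $T_k$ and $L_k$, with $L_k$ continuous in $\theta$, such that

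$$
T_kN_k=[\mathcal C_k\mathcal E(\theta)\ \ 0],\qquad
N_k\operatorname{col}\{\mathcal B_k,\Delta\mathcal B_k,L_k\}=0. \tag{7}
$$

In the direct construction one may take $T_k=[-\mathcal C_k\Delta\ \ I]$ and $L_k=I$.

The kernel of $N_k$ therefore contains genuine port signals, which obey $w=\Delta\zeta$. It may also contain spurious ones, whose discrepancy $w-\Delta\zeta$ is invisible to the sensors. The hypothesis of [1] excludes the spurious signals. The next step separates the two kinds instead.

#### Step 2a: Estimation of the Genuine Port Signals

For a matrix indexed by port signals, the superscript $[l]$ denotes the principal submatrix of block $l$. The matrix is *split* if all entries joining different blocks vanish.

The variables are a split Hermitian matrix $V$ indexed by $(\zeta,w)$ and Hermitian matrices $X_k$ indexed by $(\zeta,w,c)$. Let $\bar X_k$ be the $(\zeta,w)$ part of $X_k$, and put $\Omega(V)_{ij}=\operatorname{Re}\operatorname{tr}(\Delta_iV_{\zeta\zeta}\Delta_j^T)$. For weights $\nu\in(0,1)^r$ and a number $\rho>0$, solve

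$$
\begin{aligned}
\text{minimize}\quad&\mathcal J=\big\langle\operatorname{tr}[(\hat N_k^*\hat N_k+\rho I)X_k]\big\rangle\\
\text{subject to}\quad&X_k\succeq0,\quad \bar X_k\preceq V\quad(k=1,\dots,K),\\
&\langle\bar X_k\rangle^{[l]}\succeq\nu_lV^{[l]}\quad(l=1,\dots,r),\\
&\Omega(V)\succeq I.
\end{aligned} \tag{8}
$$

This is a semidefinite program of polynomial size. Any feasible point whose cost is at most twice the optimum may be used.

#### Step 2b: Least-Squares Estimation of $\theta$

With the resulting $V$, solve the convex quadratic problem

$$
\hat\theta=\arg\min_{\vartheta\in\Theta}\operatorname{tr}\big(\mathcal E(\vartheta)V\mathcal E(\vartheta)^T\big). \tag{9}
$$

**Remark 1.** The normal matrix of (9) is $\Omega(V)\succeq I$ for every data set. This is why no inverse-moment assumption is needed.

## IV. Theoretical Analysis

Assumptions 1 and 2 are in force throughout.

### A. Identifiability Conditions

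A subspace of $\mathbb C^a$ or $\mathbb C^b$ is *split* if it is a direct sum $\mathcal U=\bigoplus_l\mathcal U_l$ along the blocks. Put $\nu(\mathcal U)=\sum_l\nu_l\dim\mathcal U_l$. A split subspace $\mathcal Z\subseteq\mathbb C^b$ is *determining* if no nonzero real $\delta$ satisfies $\Delta(\delta)\mathcal Z=0$.

**Assumption 3 (Rank-Sum Condition).** The weights used in (8) have the following two properties.

**(S)** Every nonzero split $\mathcal U\subseteq\mathbb C^a$ satisfies
$$\langle\dim\mathcal C_k\mathcal U\rangle>\dim\mathcal U-\nu(\mathcal U).$$

**(A)** There is a determining $\mathcal Z$ such that every nonzero split $\mathcal U\subseteq\mathcal Z$ satisfies
$$\langle\dim(\mathcal B_kO_k)^*\mathcal U\rangle>\nu(\mathcal U),$$
where the columns of $O_k$ are an orthonormal basis of $\{c:\mathcal B_kc\in\mathcal Z\}$.

The actuators thus account for a share $\nu_l$ of block $l$, and the sensors for the rest. The algorithm does not need to know $\mathcal Z$. When $\mathcal Z=\mathbb C^b$, we take $O_k=I$.

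To compare with [1], let $\mathcal V=\sum_{i\ge1}\operatorname{im}\Phi_i$. The two rank hypotheses of [1, Theorem 3] read as follows.

**(H1)** If the columns of
$$A_{xx}X_x+B_{xv}\Phi_0X_z-EX_x\Xi,\quad C_{zx}X_x+(D_{zv}\Phi_0-I)X_z,\quad C_{yx}X_x+D_{yv}\Phi_0X_z$$
lie in $B_{xv}\mathcal V$, $D_{zv}\mathcal V$ and $D_{yv}\mathcal V$ respectively, then $X_x=0$ and $X_z=0$.

**(H2)** If $z=X_z^\circ\xi$ in steady state, then $B_v(\sum_i\delta_i\Phi_i)X_z^\circ\ne0$ for every nonzero real $\delta$.

Neither hypothesis depends on the choice of origin.

**Corollary 1.** Consider one run satisfying (H1) and (H2), and use the direct construction at all $K$ eigenvalues. Take one block, $J=I$ and $\Delta_i=F^T\Phi_i$, where $F$ is an orthonormal basis of the orthogonal complement of $\mathcal V\cap\ker B_v$ in $\mathcal V$. Then every $\mathcal C_k$ has full column rank, so $m_y\ge a$. Moreover, Assumption 3 holds with $\nu=1/(2K^2)$.

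For a set $S$ of scalar links, a subscript $S$ selects the corresponding rows of $\mathcal B$ or columns of $\mathcal C$. Put $f_B(S)=\langle\operatorname{rank}\mathcal B_{k,S}\rangle$ and $f_C(S)=\langle\operatorname{rank}\mathcal C_{k,S}\rangle$.

**Corollary 2.** Suppose that the blocks are scalar links, the $\Delta_i$ are linearly independent, and

$$
f_B(S)+f_C(S)>|S|\qquad\text{for every nonempty }S. \tag{10}
$$

With $\gamma_0=1/(2Kr)$, the inequalities

$$
|S|-f_C(S)+\gamma_0|S|\le\sum_{l\in S}\nu_l\le f_B(S)-\gamma_0|S|\qquad\text{for all }S \tag{11}
$$

have a solution, and every solution satisfies Assumption 3.

**Remark 2.** Outside a proper algebraic set of parameters, the ranks in (11) do not depend on $\theta$. Weights valid for almost every $\theta$ can therefore be fixed before the experiment.

Suppose the links are entries of a state matrix, and all nonzero system entries are generic. By [23], the two normal ranks are then maximum numbers of vertex-disjoint paths. The paths run from the inputs to the tails of $S$, and from the heads of $S$ to the outputs.

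For one block, define the following minima over nonzero constant subspaces:

$$
\alpha=\min_{\mathcal U}\frac{\operatorname{nrank}(\mathcal B(s)^T|_{\mathcal U})}{\dim\mathcal U},\qquad
\beta=\min_{\mathcal U}\frac{\operatorname{nrank}(\mathcal C(s)|_{\mathcal U})}{\dim\mathcal U}.
$$

**Corollary 3.** Let $r=1$ and $\Pi_k=I$, and let the $\Delta_i$ be linearly independent.

1. Suppose $\alpha+\beta>1$ and $K>m_x(\alpha+\beta)/(\alpha+\beta-1)$. Then Assumption 3 holds on the nonempty interval
$$1-\beta(1-m_x/K)<\nu<\alpha(1-m_x/K).$$
2. Consider one subsystem with $E=I$, no feedthrough and $F=I$, $J=I$. Let $m_y\le a$, $m_u\le b$ and $m_x\ge\max\{am_y,bm_u\}$. For fixed $\theta$, almost every choice of the subsystem matrices gives $\alpha=m_u/b$ and $\beta=m_y/a$.

In this generic case the requirement is $m_y/a+m_u/b>1$. The full-rank conditions of [1], [2] need one of the two fractions to reach $1$ by itself.

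### B. Properties of the Estimator

**Theorem 1 (Error Bound).** Under Assumption 3 there is a constant $\kappa$, given in (18), with the following property. For every $\rho>0$ and all matrices $\hat N_k$,

$$
\|\hat\theta-\theta\|\le\kappa\,\frac{\rho+\varepsilon^2}{\sqrt\rho},\qquad \varepsilon=\max_k\|\hat N_k-N_k\|. \tag{12}
$$

The perturbation need not be small, and it may change the rank of $N_k$.

**Assumption 4.** As samples accumulate, $\mu\to\infty$. There are constants $\sigma$ and $b_t$ such that $\mathbb En=0$, $\mathbb E[nn^T]\preceq\sigma^2I$ and $\|y_t\|^2\le b_t$.

The first requirement is persistent excitation. The noise bounds are those of [1], where the transient is neglected after the settling time. The transient bound holds whenever each subsystem's sampling instants have a positive minimum spacing.

Since $N_k$ is affine in $\bar\eta$, there is a constant $c_0$ with $\varepsilon\le c_0\|\hat{\bar\eta}-\bar\eta\|$. Let $\mathcal D(\vartheta)$ be the Jacobian of $\bar\eta(\vartheta)$.

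**Theorem 2 (Consistency and Efficiency).** Let Assumptions 3 and 4 hold, and take $\rho=1/\mu$.

1. The estimate is mean-square consistent and asymptotically unbiased. Whenever $\mu>0$,
$$\mathbb E\|\hat\theta-\theta\|\le\kappa\big[1+c_0^2(b_t+m_\eta\sigma^2)\big]\mu^{-1/2}.$$
2. If the noise samples are independent with uniformly bounded fourth moments, then $\mathbb E\|\hat\theta-\theta\|^2=O(1/\mu)$.
3. The matrix $\mathcal D=\mathcal D(\theta)$ has full column rank. Suppose that $n\sim\mathcal N(0,\sigma^2I)$, $\Gamma^T\Gamma/\mu\to M$ and $\|\Gamma^Ty_t\|=o(\sqrt\mu)$. Then the one-step update
$$\tilde\theta=\hat\theta+(\Gamma\mathcal D(\hat\theta))^\dagger\big(y_m-\Gamma\bar\eta(\hat\theta)\big)$$
is defined with probability tending to one, and
$$\sqrt\mu(\tilde\theta-\theta)\Rightarrow\mathcal N\big(0,\sigma^2(\mathcal D^TM\mathcal D)^{-1}\big).$$
This covariance is the Cramér–Rao bound of the steady-state model.

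By Corollary 1, part 1 gives $\hat\theta$ the conclusions of both [1, Theorem 3] and [1, Theorem 4] under (H1) and (H2), with no inverse-moment hypothesis.

### C. Sharpness of the Rank-Sum Condition

**Theorem 3 (Identifiability Threshold).** Fix proper stable real rational matrices $\mathcal B(s)$ with $r$ rows and $\mathcal C(s)$ with $r$ columns. Consider all NDS and true parameters that have $\Delta(\vartheta)=\operatorname{diag}\{\vartheta_l\}$ and these closed-loop matrices. The following statements are equivalent.

1. Every nonempty $S$ satisfies $\operatorname{nrank}\mathcal B_S+\operatorname{nrank}\mathcal C_S>|S|$.
2. In every such NDS, no other parameter gives a regular network with the same transfer matrix.
3. For all but finitely many real $\omega$, Assumption 3 holds for some $\nu$ with $K=1$, $s_1=j\omega$ and $\Pi_1=I$.

A particular network may still be identifiable when statement 1 fails. The next theorem concerns the cost of finding its parameters.

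**Theorem 4 (Computational Threshold).** Consider scalar links, possibly sharing parameters, with linearly independent $\Delta_i$. Use the direct construction with exact interpolations. Suppose that the model, $\Theta$, $s_k$, $\Pi_k$, $\nu$ and $\theta$ have rational real and imaginary parts, with total bit length at most a known $\ell$.

1. If the supplied weights satisfy (11) with $\gamma_0=1/(2Kr)$, then $\theta$ can be computed to accuracy $2^{-t}$ in time polynomial in $\ell$ and $t$.
2. Fix a rational $\nu_0\in(0,1)$. Unless NP = RP, no randomized polynomial-time algorithm attains $\|\hat\theta-\theta\|<1/2$ with probability $2/3$ on all instances satisfying (11) with $\gamma_0=0$ and $\nu_l=\nu_0$.

Part 2 remains true when $H(s,\theta)$ is given exactly and the instances have all of the following properties:

- $\Theta=[0,1]^{m_\theta}$, and every parameter in $\Theta$ gives a stable network.
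- The non-strict forms of (S) and (A) hold for all subspaces, split or not, with $\mathcal Z=\mathbb C^b$ and $\nu(\mathcal U)=\nu_0\dim\mathcal U$.
- For a constant $C$ depending only on $\nu_0$,

$$
\|\vartheta-\theta\|\le C\sqrt{m_\theta}\,\|H(s_1,\vartheta)-H(s_1,\theta)\|_F\qquad(\vartheta\in\Theta). \tag{13}
$$

By (13), the hard instances are identifiable and well conditioned. The obstruction is computational.

## V. An Illustrative Example

We treat a spring–mass–damper chain of the kind simulated in [1]. The analysis is exact, and no numerical experiments are reported.

Neighboring carts are joined by a spring and a damper, and each end cart is joined in the same way to a wall. All masses $m_i$, stiffnesses $k_i$ and damping coefficients $d_i$ are positive. There are $p\ge2$ instrumented carts, including both ends, each with a force actuator and a position sensor. They divide the chain into $p-1$ cells.

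Suppose each cell contains at most two unknown spring–damper pairs, except that one cell may contain three. There can thus be $2p-1$ unknown pairs. *For every $\omega>0$ and all positive parameter values, Assumption 3 holds with $K=1$, $s_1=j\omega$, $\Pi_1=I$ and $\nu_l=1/2$.*

To prove this, let each unknown pair be a $1\times2$ block that reads an elongation and its rate. The subspace $\mathcal Z=\bigoplus_l\operatorname{span}\{(1,j\omega)^T\}$ is determining and contains $\operatorname{im}\mathcal B_1$. The dynamic stiffness matrix is symmetric, so $-\mathcal C_1^T$ is the map from the applied forces to the elongations of the unknown pairs. It therefore suffices to show that any nonempty set $S$ of these elongations has rank greater than $|S|/2$.

The imaginary part of the dynamic stiffness matrix is positive definite, so all its principal submatrices are invertible. The $p$ instrumented displacements can thus replace the forces as coordinates. Each elongation is a linear form in the two end displacements of its cell.

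Suppose that two elongations in a cell vanish, or that one elongation and one end displacement vanish. Multiply the equations of the intervening carts by their conjugate displacements and add. The boundary terms vanish, which leaves

$$
-\omega^2\sum m_i|x_i|^2+\sum(k_i+j\omega d_i)|x_i-x_{i-1}|^2=0.
$$

Taking imaginary and then real parts shows that the intervening carts, if any, are at rest. Hence two adjacent carts are at rest, and the three-term recursion puts the whole cell at rest. Consequently each form has two nonzero coefficients, and any two forms from one cell are independent.

Let $S$ meet $t$ cells. If it has one pair in each, its rank is $t=|S|$. Otherwise, start with two forms from one cell and add one form from each other cell met, moving outward. Each addition involves a new coordinate, so the rank is at least $t+1$, while $|S|\le2t+1$. This proves the claim.

The full-rank conditions of [1], [2] allow at most $p$ unknown pairs, at any number of frequencies. The count $2p-1$ is optimal for a single frequency. Indeed, $H(j\omega)^{-1}$ is a symmetric tridiagonal Schur complement with $2p-1$ free complex entries. By invariance of domain, it cannot determine more than $2p-1$ pairs on an open parameter set.

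## VI. Conclusions

Initialization-free identification of an NDS does not require either port transfer matrix to have full rank. Under the rank-sum condition, with admissible weights, a convex second stage gives a consistent estimate. For scalar links the condition is sharp in the senses of Theorems 3 and 4.

The constant $\kappa$ can be large, particularly for the single-run construction, which uses high powers of the interpolation points. Designing inputs that keep it small, and choosing the weights from the data, are left open.

## Appendix

### A. Proof of Lemma 2

Equation (5) is immediate for the direct construction. For the single-run construction, write $H=P/d$ at the true parameter, with both degrees at most $m_x$. We have

$$\sum_ic_id(\lambda_i)\eta_i=\sum_ic_iP(\lambda_i)\pi_i.$$

Expand $d$ and $P$ about $s_k$. If $Q_kc=0$, only the constant terms survive, so $Y_kc=H(s_k)U_kc$.

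Conversely, fix a coordinate vector $e$ and $2m_x+1$ eigenvalues with direction $e$. Let $\ell_i$ be their Lagrange polynomials. Set $c_i=d(\lambda_i)\ell_i(s_k)/d(s_k)$ at these nodes and $c_i=0$ elsewhere. Then $\sum_ic_if(\lambda_i)=f(s_k)$ whenever $df$ is a polynomial of degree at most $2m_x$. Apply this to $(s-s_k)^j$ and $(s-s_k)^jH(s)e$ for $0\le j\le m_x$. It gives $Q_kc=0$ and $U_kc=e$, which proves (5).

These vectors form a matrix $L_k$, continuous in $\theta$, with $Q_kL_k=0$ and $U_kL_k=\Pi_k$. The second identity in (7) now follows from (3) and (5).

Next let $N_k\operatorname{col}\{\zeta,w,c\}=0$, and put $u=U_kc$ and $e=w-\Delta\zeta$. The first block row gives $G_{yw}w+G_{yu}u=Hu+\mathcal C_ke$. By the other rows and (5), the left side equals $Hu$. Thus $[\mathcal C_k\mathcal E(\theta)\ \ 0]$ vanishes on $\ker N_k$, and $T_k$ exists.

The formula for $T_k$ in the direct case follows by multiplication, using $\mathcal C(I-\Delta G_{\zeta w})=G_{yw}$ and $H-G_{yu}=\mathcal C\Delta G_{\zeta u}$. ∎

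### B. A Scaling Lemma

**Lemma 3.** Let $c_l>0$. Suppose that matrices $M_k$ satisfy $\langle\dim M_k\mathcal U\rangle>\sum_lc_l\dim\mathcal U_l$ for every nonzero split $\mathcal U$. Then there is a block diagonal $P\succ0$ such that $\Lambda_k=M_k^*(I+M_kPM_k^*)^{-1}M_k$ satisfies

$$
\langle\Lambda_k\rangle^{[l]}=c_l(P^{[l]})^{-1},\qquad 0\preceq\Lambda_k\preceq P^{-1},\qquad \Lambda_k\preceq M_k^*M_k. \tag{14}
$$

*Proof.* The inequalities hold for every $P\succ0$. The equality is the stationarity condition, over block diagonal matrices, of

$$f(P)=\langle\log\det(I+M_kPM_k^*)\rangle-\sum_lc_l\log\det P^{[l]}.$$

It suffices to show that $f$ attains its minimum.

Dimensions take finitely many values. The hypothesis therefore holds, at least non-strictly, with $c_l+\gamma'$ in place of $c_l$ for some $\gamma'>0$.

Write $P=\sum_ip_iu_iu_i^*$ with $p_1\ge p_2\ge\cdots$, where the $u_i$ are orthonormal and $u_i$ lies in block $l(i)$. The set of such labeled frames is compact. Fix one frame, and let $I_k$ contain those $i$ for which $M_ku_i$ is outside the span of its predecessors. Initial segments of the frame span split subspaces, so

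$$\langle|I_k\cap\{1,\dots,j\}|\rangle\ge\sum_{i\le j}(c_{l(i)}+\gamma')\qquad\text{for all }j.$$

Keep the sets $I_k$ and the labels fixed. On a neighborhood of this frame, the Gram determinants of $(M_ku_i)_{i\in I}$ for all $I\subseteq I_k$ are at least some $\chi>0$. Expansion in principal minors gives

$$\det(I+M_kPM_k^*)\ge\chi\prod_{i\in I_k}\max\{1,p_i\}.$$

The sequence $\log^+p_i$ is nonnegative and nonincreasing. Summation by parts therefore yields

$$
f(P)\ge\log\chi+\gamma'\sum_i\log^+p_i+(\min_lc_l)\sum_i\log^+(1/p_i). \tag{15}
$$

Finitely many neighborhoods cover all frames, so one $\chi$ serves for all $P$. The sublevel sets of $f$ are thus compact in the positive definite cone. ∎

### C. Proof of Theorem 1

*A feasible point.* Let $Z$ be a block diagonal isometry onto $\mathcal Z$. By (A), Lemma 3 applies to $M_k=(\mathcal B_kO_k)^*Z$ with $c_l=\nu_l$, omitting blocks with $\mathcal Z_l=0$. Call the resulting matrix $\tilde P$, and set

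$$
R=Z\tilde P^{-1}Z^*,\qquad \Upsilon_k=O_k(I+M_k\tilde PM_k^*)^{-1}O_k^*,\qquad R_k=\mathcal B_k\Upsilon_k\mathcal B_k^*.
$$

Since $\mathcal B_kO_k=ZM_k^*$, we have $R_k=Z\Lambda_kZ^*$. Hence $0\preceq R_k\preceq R$ and $\langle R_k\rangle^{[l]}=\nu_lR^{[l]}$. Define

$$
V^\circ=h\begin{bmatrix}I\\ \Delta\end{bmatrix}R\begin{bmatrix}I\\ \Delta\end{bmatrix}^*,\qquad
X_k^\circ=h\begin{bmatrix}\mathcal B_k\\ \Delta\mathcal B_k\\ L_k\end{bmatrix}\Upsilon_k\begin{bmatrix}\mathcal B_k\\ \Delta\mathcal B_k\\ L_k\end{bmatrix}^*.
$$

For $h>0$ and real $\delta\ne0$, we have $\delta^T\Omega(V^\circ)\delta=h\|\Delta(\delta)R^{1/2}\|_F^2>0$, because $\operatorname{im}R=\mathcal Z$ is determining. Choose $h$ so that $\lambda_{\min}(\Omega(V^\circ))=1$.

This point is feasible for (8), and $N_kX_k^\circ=0$ by (7). With $\tau=\langle\operatorname{tr}X_k^\circ\rangle$, its cost is at most $(\rho+\varepsilon^2)\tau$. The computed point therefore satisfies

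$$
\mathcal J\le2(\rho+\varepsilon^2)\tau. \tag{16}
$$

*A bound on spurious signals.* Choose $\gamma>0$ so small that (S) remains strict with $1-\nu_l+\gamma$ in place of $1-\nu_l$. Apply Lemma 3 to $M_k=\mathcal C_k$ with $c_l=1-\nu_l+\gamma$, and let $P$ and $\Lambda_k$ now denote the resulting matrices.

Let $W$ be block diagonal, with $0\preceq W_k\preceq W$ and $\langle W_k\rangle^{[l]}\succeq\nu_lW^{[l]}$. Put $w_l=\operatorname{tr}((P^{[l]})^{-1}W^{[l]})$. A product of two positive semidefinite matrices has nonnegative trace, so

$$
\begin{aligned}
0&\le\big\langle\operatorname{tr}[(P^{-1}-\Lambda_k)(W-W_k)]\big\rangle\\
&\le\sum_l(1-c_l-\nu_l)w_l+\langle\operatorname{tr}(\Lambda_kW_k)\rangle\\
&\le-\gamma\operatorname{tr}(P^{-1}W)+\langle\operatorname{tr}(\mathcal C_kW_k\mathcal C_k^*)\rangle.
\end{aligned}
$$

Consequently

$$
\operatorname{tr}W\le\frac{\|P\|}{\gamma}\langle\operatorname{tr}(\mathcal C_kW_k\mathcal C_k^*)\rangle. \tag{17}
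$$

*Conclusion.* For the computed point, take $W=\mathcal E(\theta)V\mathcal E(\theta)^T$ and $W_k=\mathcal E(\theta)\bar X_k\mathcal E(\theta)^T$. These meet the requirements of (17), because $\mathcal E(\theta)$ acts block by block. Put $\bar T=\max_k\|T_k\|$. By (7) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\langle\operatorname{tr}(\mathcal C_kW_k\mathcal C_k^*)\rangle
&\le\bar T^2\big\langle(\|\hat N_kX_k^{1/2}\|_F+\varepsilon\|X_k^{1/2}\|_F)^2\big\rangle\\
&\le\bar T^2(1+\varepsilon^2/\rho)\,\mathcal J.
\end{aligned}
$$

The objective of (9) is nonnegative, has quadratic part $\Omega(V)\succeq I$, and equals $\operatorname{tr}W$ at $\theta$. Optimality of $\hat\theta$ on the convex set $\Theta$ gives $\|\hat\theta-\theta\|^2\le\operatorname{tr}W$. Together with (16) and (17), this proves (12) with

$$
\kappa=\bar T\sqrt{2\tau\|P\|/\gamma}. \tag{18}
$$

∎

### D. Proof of Theorem 2

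*Part 1.* We have $\hat{\bar\eta}-\bar\eta=\Gamma^\dagger(y_t+n)$ and $\|\Gamma^\dagger\|^2=1/\mu$. Hence $\mathbb E[\mu\varepsilon^2]\le c_0^2(b_t+m_\eta\sigma^2)$. Theorem 1 gives

$$\|\hat\theta-\theta\|\le\kappa(1+\mu\varepsilon^2)\mu^{-1/2},$$

and the stated bound follows. The remaining assertions follow from $\|\hat\theta-\theta\|^2\le\operatorname{diam}(\Theta)\|\hat\theta-\theta\|$ and Jensen's inequality.

*Part 2.* Independence and bounded fourth moments give $\mathbb E(g^Tn)^4\le C'\|g\|^4$ for every deterministic $g$. Apply this to the $m_\eta$ rows of $\Gamma^\dagger$. Then $\mathbb E(\mu\varepsilon^2)^2$ is bounded, and squaring the last display proves the claim.

*Part 3.* Suppose $\mathcal D\delta=0$. Replacing $\theta$ by $\theta+t\delta$ then changes $N_k$ by $O(t^2)$. Write the second identity of (7) at $\theta+t\delta$, and multiply it by the matrix $T_k$ belonging to $\theta$. This gives $t\,\mathcal C_k\Delta(\delta)\mathcal B_k=O(t^2)$, so $\mathcal C_k\Delta(\delta)\mathcal B_k=0$.

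Apply (17) to $W=\Delta(\delta)R\Delta(\delta)^T$ and $W_k=\Delta(\delta)R_k\Delta(\delta)^T$. Its right side vanishes. Thus $\Delta(\delta)\mathcal Z=0$, and so $\delta=0$.

The rest is the classical one-step argument [24]. Put $\hat{\mathcal D}=\mathcal D(\hat\theta)$. By part 1 and Taylor's theorem,

$$\bar\eta(\theta)-\bar\eta(\hat\theta)=\hat{\mathcal D}(\theta-\hat\theta)+O_P(1/\mu).$$

Since $M\succeq I$, substitution gives

$$
\sqrt\mu(\tilde\theta-\theta)=\Big(\hat{\mathcal D}^T\frac{\Gamma^T\Gamma}{\mu}\hat{\mathcal D}\Big)^{-1}\hat{\mathcal D}^T\frac{\Gamma^T(n+y_t)}{\sqrt\mu}+o_P(1).
$$

Now $\Gamma^Tn/\sqrt\mu\Rightarrow\mathcal N(0,\sigma^2M)$, and Slutsky's theorem applies. The Fisher information of the steady-state model is $\mathcal D^T\Gamma^T\Gamma\mathcal D/\sigma^2$. ∎

### E. Proofs of Corollaries 1–3

*Corollary 1.* Suppose $\mathcal C_ke=0$. Let $(x,z)$ be the response at $s_k$ to $u=0$ and $v=\Phi(\theta)z+Fe$. Its output is zero, and $v-\Phi_0z$ lies in the complexification of $\mathcal V$.

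Let $\varphi^T$ be a left eigenvector of $\Xi$ for $s_k$. The real and imaginary parts of $(x\varphi^T,z\varphi^T)$ satisfy the premise of (H1), so $x=0$ and $z=0$. Equation (1) then gives $B_vFe=0$, whence $e=0$. Thus $\mathcal C_k$ is injective, and (S) holds for every $\nu>0$.

Let $\mathcal Z=\sum_k\operatorname{im}\mathcal B_k$, which is the complex column space of $X_z^\circ$. It is determining by (H2), and $\dim\mathcal Z\le K$. No nonzero $\mathcal U\subseteq\mathcal Z$ is orthogonal to all $\mathcal B_k$. The average in (A) is therefore at least $1/K>\nu\dim\mathcal U$. ∎

*Corollary 2.* Frank's separation theorem [19] states the following. If a supermodular set function lies below a submodular one, and both vanish at $\emptyset$, then a function $S\mapsto\sum_{l\in S}\nu_l$ lies between them.

The left side of (11) is supermodular and the right side is submodular. They are correctly ordered, because the gap in (10) is at least $1/K\ge2\gamma_0|S|$. Hence (11) has a solution. Singletons give $\gamma_0\le\nu_l\le1-\gamma_0$. Split subspaces are coordinate subspaces, so (11) implies (S) and (A) with $\mathcal Z=\mathbb C^r$. ∎

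*Corollary 3.* Each minor of $\mathcal C(s)|_{\mathcal U}$ is, up to sign, the determinant of a bordered system pencil divided by $d(s,\theta)$. Its numerator has degree at most $m_x$. The normal rank is therefore attained at all but at most $m_x$ of the $s_k$, and

$$\langle\dim\mathcal C_k\mathcal U\rangle\ge\beta(1-m_x/K)\dim\mathcal U.$$

The same argument applies to $\mathcal B^T$ on the conjugate of $\mathcal U$. This proves part 1 with $\mathcal Z=\mathbb C^b$.

For part 2, identify $\mathbb C^q$ with the polynomials of degree less than $q$. For $p\le q$, define the polynomial matrix

$$
\mathcal W_{p,q}(s)f=\operatorname{col}\{f(s),f'(s),\dots,f^{(p-1)}(s)\}. \tag{19}
$$

Linearly independent polynomials have a nonzero Wronskian. So $\mathcal W_{p,q}$ has normal rank $\min\{p,t\}$ on every subspace of dimension $t$.

Use the closed-loop state matrix as a coordinate in place of $A_{xx}$; this change preserves Lebesgue measure. For each $t$, consider the pairs of a realization and a $t$-dimensional $\mathcal U$ with $\operatorname{nrank}\mathcal C|_{\mathcal U}<\min\{m_y,t\}$. They form a Zariski closed set. Its projection to the realizations is Zariski closed, because the Grassmannian is projective.

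The projection is proper, since $\mathcal W_{m_y,a}(s)/(s+1)^a$ can be realized with $am_y\le m_x$ states. Its real points thus have measure zero. Outside these sets $\beta\ge m_y/a$, and $\mathcal U=\mathbb C^a$ gives equality. Transposition gives the claim for $\alpha$. ∎

### F. Proof of Theorem 3

The normal ranks are attained at $j\omega$ for all but finitely many $\omega$. Hence statement 1 implies statement 3 by Corollary 2. Conversely, with independent gains the only determining subspace is $\mathbb C^r$, and adding (S) and (A) gives statement 1.

Assume statement 1, and let $\vartheta\ne\theta$ give a regular network. Let $S$ be the support of $\vartheta-\theta$, and let $D$ be the diagonal matrix of its nonzero entries. With $\mathcal G$ the closed-loop transfer matrix from $e$ to $\zeta$,

$$
H(s,\vartheta)-H(s,\theta)=\mathcal C_S\,D(I-\mathcal G_{SS}D)^{-1}\mathcal B_S. \tag{20}
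$$

The middle factor is invertible. By Sylvester's inequality, the product has normal rank at least $\operatorname{nrank}\mathcal C_S+\operatorname{nrank}\mathcal B_S-|S|>0$. This proves statement 2.

Finally, suppose statement 1 fails at $S$, with normal ranks $t_B+t_C\le|S|$. The proper stable real rational functions form a principal ideal domain [22]. Smith forms over this ring give unimodular matrices $A_1$ and $A_2$ such that $A_1\mathcal B_S$ is supported on its first $t_B$ rows and $\mathcal C_SA_2$ on its last $t_C$ columns. Then $A=A_2A_1$ satisfies $\mathcal C_SA\mathcal B_S=0$.

Let $\mathcal G_{SS}=I-A^{-1}$, and set the other entries of $\mathcal G$ to zero. Take one stable subsystem with

$$G_{yu}=0,\qquad G_{yw}=\mathcal C,\qquad G_{\zeta u}=\mathcal B,\qquad G_{\zeta w}=\mathcal G,$$

and let $\theta=0$. If $\vartheta$ is the indicator vector of $S$, the middle factor of (20) is $A$. This second network is well-posed and stable because $A$ is proper and stable, and it has the same transfer matrix. Hence statement 2 fails. ∎

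### G. Proof of Theorem 4

*Part 1.* Below, "bounded" means at most $2^{\operatorname{poly}(\ell)}$. The matrices $N_k$, $\mathcal B_k$, $\mathcal C_k$ and $T_k$ have polynomial bit length.

For scalar links, the frames in Lemma 3 can be taken to be permutations of the coordinate vectors. Thus $\chi$ can be the least nonzero principal minor of the matrices $M_k^*M_k$, counting the empty minor as $1$. Then $1/\chi$ is bounded.

By (11), we may take $\gamma=\gamma'=\gamma_0/2$ in Appendix C, and all $c_l\ge\gamma_0$. Combining (15) with $f(P)\le f(I)\le\operatorname{poly}(\ell)$ shows that $P^{\pm1}$ and $\tilde P^{\pm1}$ are bounded. The rational Gram matrix of the $\Delta_i$ has a bounded inverse, and $\Upsilon_k\preceq I$. So $h$, $\tau$ and $\kappa$ are bounded. As $\varepsilon=0$, the choice $\rho=2^{-2t-\operatorname{poly}(\ell)}$ suffices.

For a suitable bounded $g$, the point $V=gI$, $X_k=\tfrac12g(1+\max_l\nu_l)I$ is the center of a feasible ball of radius $2^{-\operatorname{poly}(\ell)}$. Every feasible point satisfies

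$$
\mathcal J\ge\rho\langle\operatorname{tr}X_k\rangle\ge\rho\gamma_0\operatorname{tr}V\ge\rho\gamma_0/\|\Delta_1\|^2.
$$

These inequalities bound the sublevel sets from outside and the optimum from below. The ellipsoid method [20] optimizes over a convex body with a polynomial-time separation oracle in time polynomial in the dimension and in the logarithms of its inner radius, outer radius and accuracy. It therefore solves (8) within a factor of two in polynomial time. The convex quadratic program (9) also takes polynomial time.

*Part 2.* By Valiant and Vazirani [21], NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable Boolean formula.

Encode such a formula by linear equations in binary variables. A gate $o=\neg x$ becomes $x+o=1$. A gate $o=x\wedge x'$ becomes $x+x'=2o+o'$, with a new binary variable $o'$. Set the output to $1$. This gives an integer system $A\vartheta=c$ with exactly one binary solution $\theta$. Each row of $A$ has absolute sum at most $5$.

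Write $\nu_0=m/q$, and put $p=q-m$ and $\mathcal W=\mathcal W_{p,q}$. Let the columns of $\mathcal K(s)$ be the polynomials $(x-s)^px^i$ in $x$, for $0\le i<m$. For every $s$, they form a basis of $\ker\mathcal W(s)$. Let $G_0$ send a polynomial to the constant equal to its coefficient of $x^{q-1}$. Then $G_0^2=0$, and $\mathcal WG_0\mathcal K$ has exactly one nonzero entry, equal to $1$.

For each variable, introduce a subsystem with $q$ scalar links:

$$
\zeta=G_0w+\frac{(I-G_0)\mathcal K(s)}{(s+1)^q}u,\qquad y=\frac{\mathcal W(s)}{(s+1)^q}w,\qquad w=\vartheta_i\zeta.
$$

Since $\mathcal W\mathcal K=0$, its transfer matrix is

$$\frac{\vartheta_i(\vartheta_i-1)}{(s+1)^{2q}}\,\mathcal WG_0\mathcal K.$$

For each equation, introduce a subsystem with one link, given by $z=u/(s+1)$, $y=v$ and $v=(A\vartheta-c)_iz$. Every subsystem has its own inputs and outputs. The network is well-posed and stable for every $\vartheta$, and $H(s,\theta)\equiv0$. All data are therefore computable in polynomial time without knowing $\theta$.

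Take $K=q^3$, $s_k=jk$ and $\Pi_k=I$. Let $\mathcal U\subset\mathbb C^q$ have dimension $t$ with $0<t<q$. A nonzero minor of $\mathcal W|_{\mathcal U}$ has fewer than $q^2$ zeros. Since $\max\{p,t\}\le q-1$,

$$
\langle\dim\mathcal W(s_k)\mathcal U\rangle\ge\min\{p,t\}(1-1/q)\ge pt/q.
$$

The bound $pt/q$ also holds for $t=0$ and $t=q$. From $\operatorname{im}\mathcal K=\ker\mathcal W$ we obtain

$$
\langle\dim\mathcal K(s_k)^*\mathcal U\rangle=m-(q-t)+\langle\dim\mathcal W(s_k)\mathcal U^\perp\rangle\ge mt/q.
$$

The closed-loop port matrices differ from $\mathcal W$ and $\mathcal K$ only by nonzero scalars and invertible factors independent of $k$. They inherit both bounds. The one-link subsystems have both ranks equal to $1$.

The bounds pass to direct sums. If $\mathcal U_1$ is the intersection of $\mathcal U$ with the first summand and $\mathcal U_2$ is its projection on the second, then $\dim\mathcal U=\dim\mathcal U_1+\dim\mathcal U_2$ and

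$$\dim(M_1\oplus M_2)\mathcal U\ge\dim M_1\mathcal U_1+\dim M_2\mathcal U_2.$$

This proves the non-strict forms of (S) and (A) for all subspaces. In particular, (11) holds with $\gamma_0=0$.

To prove (13), let $e$ list the residuals $\vartheta_i(1-\vartheta_i)$ and $(A\vartheta-c)_i$. Then $\|e\|\le2^q\|H(j,\vartheta)\|_F$. A nearest binary vector $\vartheta'$ satisfies $\|\vartheta-\vartheta'\|\le2\|e\|$, so $|(A\vartheta'-c)_i|\le11\|e\|$.

If $\|e\|<1/11$, integrality forces $\vartheta'=\theta$. Otherwise $\|\vartheta-\theta\|\le\sqrt{m_\theta}\le11\sqrt{m_\theta}\|e\|$. Thus (13) holds with $C=11\cdot2^q$.

Rounding any estimate with error below $1/2$ gives the satisfying assignment, which completes the reduction. ∎

## References

[1] Y. Ma and T. Zhou, "Structure identification of NDS with descriptor subsystems under irregular sampling," arXiv:2503.20319, 2025.

[2] T. Zhou, "Identification of LFT structured descriptor systems with slow and non-uniform sampling," arXiv:2407.00629, 2024.

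[3] T. Zhou, "Frequency domain identifiability and sloppiness of descriptor systems with an LFT structure," arXiv:2206.10814, 2022.

[4] R. A. González, K. Classens, C. R. Rojas, T. Oomen, and H. Hjalmarsson, "Finite sample MIMO system identification with multisine excitation: Nonparametric, direct, and two-step parametric estimators," arXiv:2510.26929, 2025.

[5] C. Yu, M. Verhaegen, S. Kovalsky, and R. Basri, "Identification of structured LTI MIMO state-space models," arXiv:1509.08692, 2015.

[6] J. M. Hendrickx, M. Gevers, and A. S. Bazanella, "Identifiability of dynamical networks with partial node measurements," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[7] S. Shi, X. Cheng, and P. M. J. Van den Hof, "Single module identifiability in linear dynamic networks with partial excitation and measurement," arXiv:2012.11414, 2020.

[8] X. Cheng, S. Shi, I. Lestas, and P. M. J. Van den Hof, "A necessary condition for network identifiability with partial excitation and measurement," *IEEE Trans. Autom. Control*, vol. 68, 2023.

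[9] A. Legat and J. M. Hendrickx, "Combinatorial characterization for global identifiability of separable networks with partial excitation and measurement," arXiv:2309.14892, 2023.

[10] A. Hansson, "Generic local identifiability does not imply generic global identifiability in linear dynamic networks," arXiv:2610.18228, 2026.

[11] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," in *Proc. COLT*, 2013.

[12] C. Chindris and D. Kline, "Simultaneous robust subspace recovery and semi-stability of quiver representations," arXiv:2003.02962, 2020.

[13] C. Franks, T. Soma, and M. X. Goemans, "Shrunk subspaces via operator Sinkhorn iteration," arXiv:2207.08311, 2022.

[14] T. W. Anderson and H. Rubin, "Statistical inference in factor analysis," in *Proc. Third Berkeley Symp. Math. Statist. Probab.*, vol. 5, 1956.

[15] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, 1998.

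[16] J. Bennett, A. Carbery, M. Christ, and T. Tao, "The Brascamp–Lieb inequalities: Finiteness, structure and extremals," *Geom. Funct. Anal.*, vol. 17, 2008.

[17] W. N. Anderson and G. E. Trapp, "Shorted operators II," *SIAM J. Appl. Math.*, vol. 28, 1975.

[18] T. J. Meijer, S. A. N. Nouwens, V. S. Dolk, and W. P. M. H. Heemels, "A frequency-domain version of Willems' fundamental lemma," arXiv preprint, 2023.

[19] A. Frank, "An algorithm for submodular functions on graphs," *Ann. Discrete Math.*, vol. 16, 1982.

[20] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[21] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, vol. 47, 1986.

[22] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

[23] J. W. van der Woude, "A graph-theoretic characterization for the rank of the transfer matrix of a structured system," *Math. Control Signals Systems*, vol. 4, 1991.

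[24] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.
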